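# A Sharp Coupling Threshold for Decentralized Control of Discrete-Time Minimum-Phase Systems on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity certifies a discrete-time network by adding up storage functions, and such certificates fail as soon as one node has too many neighbours. We show that this limit belongs to the method, and we determine the true one on sparse random graphs. Consider minimum-phase subsystems of relative degree one, with scalar Laplacian coupling of uniform gain $\gamma$. The graph is Erdős–Rényi, or Chung–Lu with bounded weights, and has branching number $c>1$. If $c\gamma^2<1$, then with high probability periodic controllers stabilize the network with bounded variance per node. They exchange no messages and know only their own degree in the realized graph. If $c\gamma^2\ge1$, no controller keeps the variance bounded, even if it is nonlinear, knows the graph, and communicates as fast as the plant. Below the threshold we compute the limiting optimal variance and approach it using delayed local current measurements. The same construction is exactly optimal on trees, under one condition per line. On Barabási–Albert graphs with $N$ nodes it tolerates gains of order $(\log N)^{-3}$, whereas sums of storage functions need $\gamma\le N^{-1/4+o(1)}$.

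## I. Introduction

Dissipativity theory [2] derives the stability of a network from properties of its parts. Martinelli, Aboudonia, and Lygeros [1] developed this approach for *discrete-time* (DT) subsystems without feedthrough, which cannot be passive. Under Laplacian coupling, they obtained $(Q,S,R)$-dissipativity conditions that each node can enforce knowing only its weighted degree. Related certificates now cover unknown models [3] and switching topologies [4].

These conditions tighten as the degree grows, so the largest hub dictates the admissible coupling strength. The discussion in [1] asks which properties of a network make it hard to stabilize by decentralized control. Sufficient conditions cannot settle this question, since it requires a bound valid for all controllers and a decentralized design that meets it.

We provide both. The designs apply to minimum-phase subsystems of relative degree one with scalar coupling. Our contributions are as follows:

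- (i) With uniform gain $\gamma$, every Lyapunov function that is a sum of local terms requires $\gamma^2d_{\max}\le1$, where $d_{\max}$ is the largest degree.
- (ii) With uniform gain on sparse Erdős–Rényi and bounded-weight Chung–Lu graphs, the exact condition for bounded variance per node is $c\gamma^2<1$. Here $c>1$ is the branching number, and controllers may communicate at most as fast as the plant. The threshold is reached without communication, although $d_{\max}\to\infty$.
- (iii) We find the optimal variance on these graphs as $N\to\infty$, and an exactly optimal controller on every tree whose lines have round-trip gain below one.
- (iv) On Barabási–Albert graphs, the topology used in [1], the largest gain compatible with bounded variance is polylogarithmically, rather than polynomially, small.

When the model is known and controllers communicate as fast as the plant, optimal linear design is convex [5], [6]. Near-optimal designs with local communication are available under subexponential or polynomial growth of neighbourhoods [7], [8]; the random graphs studied here grow exponentially. Cases in which the linear quadratic regulator happens to be decentralized are studied in [9]. We are not aware of an earlier sharp threshold for decentralized control on random graphs.

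Several ingredients are borrowed. The lower bound is a space-time version of Åström's minimum-variance argument [10]. The condition $c\gamma^2<1$ is the Kesten–Stigum bound for branching processes [11]. Avoiding hubs through non-backtracking walks is an idea from community detection [12], [13]. The cancellation performed by our controllers is analogous to the Onsager correction [14], and related recursions accelerate gossip algorithms [15]. The periodic gain is a Richardson iteration, in the spirit of periodic control [16]. The spectral input to the main theorem is due to Bordenave, Lelarge, and Massoulié [17] and to Gulikers, Lelarge, and Massoulié [18].

Section II gives the model and two obstructions, and Section III constructs the controllers. Section IV states the results on random graphs, and Section V applies them to microgrids. The longer proofs are in the Appendixes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The letter $K$, with or without a subscript, denotes constants independent of $N$.

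## II. Performance Limits for DT Networks

### A. Network Model

Consider an undirected graph on $N$ nodes, without self-loops but possibly with parallel lines. Let $d_i$ be the number of lines at node $i$, $\mathcal D=\operatorname{diag}(d_1,\dots,d_N)$, and $\mathcal A$ the adjacency matrix. Each line gives two *arcs*, $e:j\to i$ and its reversal $\bar e:i\to j$, with weight $a_e=a_{\bar e}>0$. Node $i$ hosts the subsystem

$$
x_i^+=f_i(x_i,v_i)+G_iu_i+w_i^+,\qquad y_i=C_ix_i,\qquad u_i=\sum_{e:j\to i}a_e(y_j-y_i). \tag{1}
$$

Here $v_i$ is the control, $u_i$ and $y_i$ are scalar, $f_i$ is measurable, $f_i(0,0)=0$, and $g_i:=C_iG_i>0$. We call the summands of $u_i$ *line currents*. The *gain* of the arc $e:j\to i$ is $\gamma_e=g_ia_e$. It is *uniform* if $\gamma_e=\gamma$ for all arcs.

The disturbances $w_i(t)$ are independent across nodes and times and have zero mean. We assume that $\omega_i:=C_iw_i$ has unit variance, and set $x_i(0)=w_i(0)$. Performance is measured by the variance per node,

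$$
J=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E\,|y(t)|^2 ,
$$

computed with the graph held fixed. *Exponential stability* refers to the disturbance-free closed loop, including all controller states.

**Definition 1.** A controller is *admissible* if $v_i(t)$ is a measurable function of the states $x_j(s)$ with $s\le t-\operatorname{dist}(i,j)$, and of a random seed independent of the disturbances. It may depend arbitrarily on the graph and on all the models.

Admissible controllers may thus relay unlimited information at one hop per step. They include the local state feedbacks of [1] and their dynamic, nonlinear, and time-varying extensions. As in [1], they cannot react to $u_i(t)$ within the same step.

### B. A Bound for All Controllers

Without feedthrough, disturbances also travel one hop per step, so their wavefront cannot be intercepted. Let $\Gamma_{ij}$ be the sum, over all shortest paths from $j$ to $i$, of the product of the gains along the path. Set $\Gamma_{ii}=1$, and $\Gamma_{ij}=0$ if there is no path.

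**Lemma 1.** *Every admissible controller satisfies $J\ge J_*:=\frac1N\sum_{i,j}\Gamma_{ij}^2$.*

*Proof.* Let $\mathcal F_i(t)$ be generated by the seed and the $w_j(s)$ with $s\le t-\operatorname{dist}(i,j)$. By induction and the triangle inequality, $x_i(t)$ and $v_i(t)$ are $\mathcal F_i(t)$-measurable. Define

$$
F_i(t)=\sum_{j:\operatorname{dist}(i,j)\le t}\Gamma_{ij}\,\omega_j(t-\operatorname{dist}(i,j)).
$$

We claim that $y_i(t)-F_i(t)$ is $\mathcal F_i(t-1)$-measurable. This holds for $t=0$. Suppose it holds at time $t$. For neighbours $k$ of $i$ we have $\mathcal F_k(t-1)\subseteq\mathcal F_i(t)$. Hence, up to $\mathcal F_i(t)$-measurable terms, $y_i(t+1)$ equals

$$
\omega_i(t+1)+\sum_{e:k\to i}\gamma_eF_k(t).
$$

The $j$-th term of $F_k(t)$ is $\mathcal F_i(t)$-measurable unless $\operatorname{dist}(k,j)=\operatorname{dist}(i,j)-1$. Decomposing shortest paths by their last arc shows that the remaining terms add up to $F_i(t+1)$. This proves the claim.

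Since $F_i(t)$ is centred and independent of $\mathcal F_i(t-1)$, we obtain $\mathbb E\,y_i(t)^2\ge\mathbb E\,F_i(t)^2$. For $t\ge N$ the right-hand side is $\sum_j\Gamma_{ij}^2$. ∎

### C. The Limit of Separable Certificates

Let $\xi_i$ collect $x_i$ and the state of a local controller, and let $v_i$ be a function of $(t,\xi_i)$ that vanishes at $\xi_i=0$. Assume that the closed-loop map fixes the origin and is continuous there, uniformly in $t$.

A *separable Lyapunov function* is a function $\sum_iV_i(t,\xi_i)$ that, near the origin, does not increase along disturbance-free trajectories. Each $V_i$ must be bounded there above and below by class-$\mathcal K$ functions of $|\xi_i|$. The interconnection theorem [1, Thm. 1] produces such a function, whatever the supply rate matrices.

**Proposition 1.** *If a separable Lyapunov function exists, then $\sum_{e:j\to i}\gamma_e\gamma_{\bar e}\le1$ for every node $i$. With uniform gain, $\gamma^2d_{\max}\le1$.*

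*Proof.* Resetting some of the $\xi_j$ to zero does not increase the function. By the usual Lyapunov argument, the origin remains stable when arbitrary resets are allowed between steps.

Start with $y_i=y_0\ne0$ small and $\xi_j=0$ for $j\ne i$. After one step, $y_j=y_0\sum_{e:i\to j}\gamma_e$ for $j\ne i$. Reset $\xi_i$, take another step, and reset all other nodes. We are back in the initial situation, with $y_0$ multiplied by

$$
\sum_j\Big(\sum_{e:j\to i}\gamma_e\Big)\Big(\sum_{e:i\to j}\gamma_e\Big)\ \ge\ \sum_{e\text{ into }i}\gamma_e\gamma_{\bar e}.
$$

The procedure can be repeated indefinitely, so this factor is at most one. ∎

The proof does not use the form of the supply rate, so richer supply rates cannot remove the obstruction. It also points to a remedy. The growing signal is the echo of the node's own past output, and a node that keeps its memory can predict and cancel it.

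## III. Non-Backtracking Control

### A. Minimum-Phase Subsystems

**Assumption 1.** There are constants $\eta<1$ and $K$, common to all nodes, and measurable feedbacks $v_i=k_i(x_i,r_i)$ such that, in suitable coordinates and for all $x$ and $r\in\mathbb R$,

$$
C_if_i(x,k_i(x,r))=r,\qquad |f_i(x,k_i(x,r))|\le\eta|x|+K|r|,\qquad |k_i(x,r)|\le K(|x|+|r|).
$$

Moreover, $\|C_i\|$, $\|G_i\|$, $1/g_i$, and $\mathbb E|w_i(t)|^2$ are at most $K$.

For $f_i=A_ix+B_iv$ with scalar $v$, such a feedback exists if $C_iB_i\neq0$ and the zeros of $(A_i,B_i,C_i)$ lie in the open unit disc. One takes $k_i=(r-C_iA_ix)/(C_iB_i)$. The subsystems need not be identical.

Under Assumption 1,

$$
y_i^+=r_i+\sum_{e:j\to i}\gamma_e(y_j-y_i)+\omega_i^+, \tag{2}
$$

$$
|x_i^+|\le\eta|x_i|+K|r_i|+K|u_i|+|w_i^+|. \tag{3}
$$

By (3), a periodic linear controller that exponentially stabilizes (2) also exponentially stabilizes (1).

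### B. Two Controllers

Both controllers use a scalar sequence $\theta_t$, common to all nodes and fixed in advance. Their registers start at zero.

The **degree controller** is defined for uniform gain and has one register per node:

$$
r_i=\gamma(d_iy_i-p_i)-\theta_ty_i,\qquad p_i^+=\gamma(d_i-1)y_i-\theta_tp_i. \tag{4}
$$

The **line controller** allows arbitrary gains. Node $i$ keeps two registers for each arc $e:j\to i$:

$$
\begin{aligned}
r_i&=\sum_{e:j\to i}\gamma_e(y_i-\beta_e)-\theta_ty_i,\\
\alpha_e^+&=\gamma_e(y_j-\beta_e)-\theta_t\alpha_e,\qquad
\beta_e^+=\gamma_{\bar e}(y_i-\alpha_e)-\theta_t\beta_e .
\end{aligned} \tag{5}
$$

The register $\alpha_e$ is the part of $y_i$ that arrived through $e$, and $\beta_e$ is a local copy of $\alpha_{\bar e}$. Node $i$ recovers $y_j(t)$ from its own line current, and this value first affects $r_i(t+2)$. Both controllers are therefore admissible, and neither sends messages.

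A walk is *non-backtracking* if no arc is followed by its reversal. Let $(\mathcal A_m)_{ij}$ count such walks of length $m$ from $j$ to $i$, with $\mathcal A_0=I$. Let $W_m$ be the same count with each walk weighted by the product of its gains, and put

$$
U_m=\sum_{0\le k\le m/2}\mathcal A_{m-2k}.
$$

The *non-backtracking matrix* $\mathcal B$ is indexed by arcs. Its entry $\mathcal B_{ee'}$ is $1$ if $e$ may follow $e'$ in such a walk, and $0$ otherwise. We write $\mathcal B_\gamma=\mathcal B\operatorname{diag}(\gamma_e)$.

**Lemma 2.** *With either controller, the vector $\xi$ of outputs and registers satisfies*

$$
\xi^+=(M-\theta_tI)\xi+(\omega^+,0) \tag{6}
$$

*for a constant matrix $M$.*

*(a) For the line controller, the eigenvalues of $M$ are $0$, those of $\mathcal B_\gamma$, and the numbers $\pm\sqrt{\gamma_e\gamma_{\bar e}}$. The output-to-output block of $M^m$ is $W_m$.*

*(b) For the degree controller, every eigenvalue of $M$ is $0$, $\pm\gamma$, or an eigenvalue of $\gamma\mathcal B$. The output-to-output block of $M^m$ is $\gamma^mU_m$.*

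*Proof.* Substitution in (2) gives (6). To identify $M$, set $\theta_t=0$ and $\omega=0$.

(a) For $e:j\to i$, introduce $\mu_e=y_j-\beta_e$ and $\chi_e=\beta_e-\alpha_{\bar e}$. The change of variables to $(y,\mu,\chi)$ is invertible, and

$$
y_i^+=\sum_{e\text{ into }i}\gamma_e\mu_e,\qquad
\mu_e^+=(\mathcal B_\gamma\mu)_e-\gamma_{\bar e}\chi_{\bar e},\qquad
\chi_e^+=\gamma_{\bar e}\chi_{\bar e}.
$$

The system is block triangular, which gives the eigenvalues. If the registers are initially zero, then $\chi\equiv0$ and $\mu_e(0)=y_j(0)$. Hence $y(m)=W_my(0)$.

(b) Here

$$
M=\gamma\begin{bmatrix}\mathcal A&-I\\ \mathcal D-I&0\end{bmatrix}.
$$

The Schur complement of the lower right block of $I-sM/\gamma$ is $I-s\mathcal A+s^2(\mathcal D-I)$. Both claims follow from Fact 1 in Appendix A. ∎

### C. Trees

**Theorem 1.** *Let Assumption 1 hold, let the graph be a tree, and suppose $\gamma_e\gamma_{\bar e}<1$ for every line. Then the line controller with $\theta_t\equiv0$ exponentially stabilizes the network and achieves $J=J_*$. It is therefore optimal among all admissible controllers.*

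*Proof.* Non-backtracking walks in a tree are shortest paths, so $\mathcal B_\gamma$ is nilpotent. Lemma 2 gives stability. It also gives $J=\frac1N\sum_m\|W_m\|_F^2=J_*$, and Lemma 1 gives optimality. ∎

The sum over all lines of a node in Proposition 1 has become one condition per line, and the degree has disappeared.

## IV. Interconnection over Random Graphs

### A. Sparse Random Graphs

Let $\varphi_1,\dots,\varphi_N$ be independent copies of a random variable $\varphi$ with values in $[\varphi_{\min},\varphi_{\max}]\subset(0,\infty)$. In the *Chung–Lu graph*, each pair $\{i,j\}$ is joined independently with probability $\varphi_i\varphi_j/N$. Its asymptotic mean degree and its *branching number* are

$$
\bar d=(\mathbb E\varphi)^2,\qquad c=\mathbb E\varphi^2 .
$$

The branching number is the mean number of further lines found at the end of a random line. A constant $\varphi$ gives the Erdős–Rényi graph with $\bar d=c$.

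When $c>1$, the matrix $\mathcal B$ has one eigenvalue near $c$, and the others have modulus at most $\sqrt c+o(1)$. With $\theta_t\equiv0$, the first eigenvalue would restrict the gain to $\gamma\le1/c$. We suppress it by choosing

$$
\theta_t=\begin{cases}\gamma c&\text{if }n\text{ divides }t,\\0&\text{otherwise,}\end{cases} \tag{7}
$$

with a period $n$ independent of $N$. The next theorem is our main result, and is proved in Appendix B.

**Theorem 2.** *Consider (1) on the Chung–Lu graph with $c>1$ and a fixed uniform gain $\gamma>0$.*

*(a) Suppose that Assumption 1 holds and $c\gamma^2<1$, and put*

$$
J_\infty=1+\frac{\bar d\,\gamma^2}{1-c\gamma^2}.
$$

*For every $\varepsilon>0$ there is a period $n$ such that the following hold w.h.p.:*

- *With the schedule (7), both controllers exponentially stabilize the network. The mean squares of the states and controls, per node, are bounded uniformly in $t$ and $N$.*
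- *The degree controller achieves $J\le J_\infty/(1-\gamma^4)+\varepsilon$.*
- *The line controller achieves $J\le J_\infty+\varepsilon$.*
- *Every admissible controller has $J\ge J_\infty-\varepsilon$.*

*(b) If $c\gamma^2\ge1$, the infimum of $J$ over admissible controllers tends to infinity in probability. If $c\gamma^2>1$, then for every $\varepsilon>0$ it is w.h.p. at least*

$$
N^{\log(c\gamma^2)/\log c\,-\,\varepsilon}.
$$

*(c) For every $\gamma>0$, w.h.p. no choice of local controllers admits a separable Lyapunov function.*

On Erdős–Rényi graphs, the optimal variance per node thus converges to $1/(1-c\gamma^2)$ below the threshold.

### B. Preferential Attachment Graphs

We use the following version of the Barabási–Albert model [19], with a fixed integer $b\ge1$. Nodes 1 and 2 are joined by $b$ lines. Each node $t=3,\dots,N$ then makes $b$ successive *draws*. A draw joins $t$ to a node $i<t$ chosen with probability proportional to its current degree. The gains may now depend on $N$. The proof of the next result is in Appendix C.

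**Theorem 3.** *For every $\varepsilon>0$, the following hold w.h.p. on this graph.*

*(a) Suppose that Assumption 1 holds and all gains are at most*

$$
\frac1{256\,b\,(1+\log N)^3}.
$$

*Then the line controller with $\theta_t\equiv0$ exponentially stabilizes the network with $J\le2$. With uniform gain, so does the degree controller.*

*(b) With uniform gain, every admissible controller has $J\ge\gamma^4(\log N)^{1-\varepsilon}$.*

*(c) With uniform gain, a separable Lyapunov function can exist only if $\gamma\le N^{-1/4+\varepsilon}$.*

### C. Discussion

*Role of Network Topology.* Separable certificates are governed by the largest degree, while the limit in Theorem 2 is governed by the growth rate of neighbourhoods. A hub creates a large but predictable echo. Branching creates a wavefront whose variance is multiplied by $c\gamma^2$ at each step, and no admissible controller can reduce it.

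*Role of Information.* The degree controller needs the local state, model, and degree, the constants $\gamma$ and $c$, and a common clock. Under the hypotheses of Theorem 2, this suffices for the optimal threshold. Once delayed currents are also measured, communication at the speed of the plant and knowledge of the whole graph give no asymptotic improvement of $J$.

*Scope.* The cancellations use exact gains, and we do not claim a robustness margin independent of $N$. The cost is an average over nodes; Lemma 1's proof shows that the variance at a hub necessarily grows with its degree. Theorem 3 does not determine the exact power of $\log N$.

## V. Application to Microgrids Control

The generation unit in [1, Sec. V] has resistance $\mathsf R_i$, inductance $\mathsf L_i$, capacitance $\mathsf C_i$, and load conductance $\mathsf Y_i$. Its output is the capacitor voltage, and a line of resistance $\mathsf R_e$ has weight $1/\mathsf R_e$. As in [1], we study the DT model obtained by holding the inputs, including the coupling current, over a step $h$.

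Put $\sigma_i=\mathsf R_i/\mathsf L_i+\mathsf Y_i/\mathsf C_i$. A Taylor expansion shows that the sampled transfer function from $v_i$ to $y_i$ has numerator

$$
\frac{h^2}{2\mathsf L_i\mathsf C_i}\Big[\big(1-\tfrac13\sigma_ih+O(h^2)\big)z+1-\tfrac23\sigma_ih+O(h^2)\Big].
$$

Its zero is $-1+\sigma_ih/3+O(h^2)$. For parameters in a compact set of positive values, Assumption 1 therefore holds for each sufficiently small $h$, whatever the graph. The gain of $e:j\to i$ is

$$
\gamma_e=\frac{h}{\mathsf R_e\mathsf C_i}\,(1+O(h)).
$$

For identical units and lines, our results limit this normalized stepsize as follows.

| Topology | Necessary for a separable certificate | Sufficient for the controllers above |
|---|---|---|
| Tree (line controller) | $\gamma\le d_{\max}^{-1/2}$ | $\gamma<1$ |
| Chung–Lu, $c>1$ | $\gamma\to0$ | fixed $\gamma<c^{-1/2}$ (sharp) |
| Barabási–Albert | $\gamma\le N^{-1/4+o(1)}$ | $\gamma\le(256b)^{-1}(1+\log N)^{-3}$ |

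## VI. Conclusion

For minimum-phase DT subsystems with uniform scalar coupling on Erdős–Rényi and bounded-weight Chung–Lu graphs, the limit of decentralized control with bounded variance is the Kesten–Stigum bound. One register per node reaches it, while no sum of storage functions certifies any fixed positive gain. It remains open whether time-invariant decentralized controllers reach the same threshold, and how it changes with unstable zeros or uncertain gains.

## Appendix A. Graph Theory

We first state the published results that we use, and then prove two estimates on non-backtracking walks.

**Fact 1** (Ihara–Bass [20], [21]). *For a graph with $N$ nodes and $N_E$ lines, let $H(s)=I-s\mathcal A+s^2(\mathcal D-I)$. Then*

$$
\det H(s)=(1-s^2)^{N-N_E}\det(I-s\mathcal B),\qquad \sum_{m\ge0}\mathcal A_ms^m=(1-s^2)H(s)^{-1}.
$$

In the rest of this appendix, the graph is the Chung–Lu graph with $c>1$.

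**Fact 2** ([17, Thm. 3 and Sec. 5.1] for constant $\varphi$; [18, Thm. 2.1 and Sec. 4.2, with $a=b=1$] in general). *W.h.p. the Perron eigenvalue of $\mathcal B$ is $\lambda=c+o(1)$, and all others have modulus at most $\sqrt c+o(1)$. Moreover, there are constants $\kappa\in(0,1/6)$, $\delta>0$, and $K_0$, and integers $\ell\sim\kappa\log_cN$, such that w.h.p.*

$$
\mathcal B^\ell=\sigma\,z_1z_2^\top+E,\qquad \|E\|\le\Delta:=(\log N)^{K_0}c^{\ell/2},
$$

*where $z_1,z_2$ are unit vectors, $z_2^\top z_1\ge\delta$, and $\sigma\ge\delta c^\ell$.*

**Fact 3** ([22, Thm. 3.14]). *There is $\delta'>0$ such that, for every $\varepsilon>0$, w.h.p. at least $\delta'N^2$ pairs of nodes are at a distance between $(1-\varepsilon)\log_cN$ and $(1+\varepsilon)\log_cN$.*

Put $\pi_0=1$ and $\pi_m=\bar d\,c^{m-1}$ for $m\ge1$. For $N\times N$ matrices, define the norm

$$
\|X\|_{\mathcal D}=N^{-1/2}\|(I+\mathcal D)X\|_F .
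$$

**Lemma 3.** *For fixed $m$ and $k$, the following limits hold in probability:*

$$
\tfrac1N\operatorname{tr}(\mathcal A_m^\top\mathcal A_k)\to\pi_m\mathbf 1_{m=k},\qquad \tfrac1N\#\{(i,j):\operatorname{dist}(i,j)=m\}\to\pi_m .
$$

*Also in probability, $\|\mathcal A_m\|_{\mathcal D}$ converges to a constant and $d_{\max}\to\infty$.*

*Proof.* Let $X_F$ count the labelled copies of a fixed connected graph $F$. If $F$ contains a cycle, then $\mathbb EX_F=O(1)$. If $F$ is a tree, then $\mathbb EX_F/N\to\prod_{v\in F}\mathbb E\varphi^{\deg v}$. Node-disjoint copies are independent, and two overlapping copies have a connected union, so $\operatorname{Var}X_F=O(N)$. Thus $X_F/N$ converges in probability for every $F$. For a path of length $m$ the limit is $\pi_m$. For every star it is positive, so $d_{\max}\to\infty$.

Both $\operatorname{tr}(\mathcal A_m^\top\mathcal A_k)$ and $N\|\mathcal A_m\|_{\mathcal D}^2$ are finite sums of such counts. If two non-backtracking walks have the same ends and their union is a tree, they coincide and form a path. This gives the first limit. Finally, a path of length $m$ is the unique shortest path between its ends unless it lies in a connected subgraph with a cycle and at most $2m$ lines. This gives the second. ∎

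Eigenvalues do not control the powers of the non-normal matrix $\mathcal B$. The next estimate does so for all lengths at once, with no loss in $N$.

**Lemma 4.** *Fix $\rho>\sqrt c$. There is a constant $K$ such that w.h.p. some matrix $P$ satisfies*

$$
\|P\|_{\mathcal D}\le K\frac{(\log N)^2}{\sqrt N},\qquad \|\mathcal A_m-\lambda^mP\|_{\mathcal D}\le K\rho^m\quad\text{for all }m\ge0. \tag{8}
$$

*Proof.* Fix $\rho_1\in(\sqrt c,\rho)$, and take $\ell$ from Fact 2.

*Short walks.* Let $\mathcal T$ be the event that every connected subgraph with at most $3\ell$ lines has at most one cycle. A minimal connected graph with more than one cycle is a path with two further lines, each joining an end of the path to another of its nodes. The expected number of oriented paths of length $k$ is at most $N\pi_k$. Therefore

$$
\mathbb P(\mathcal T^c)\le\sum_{k\le3\ell}N\pi_k(k+1)^2(\varphi_{\max}^2/N)^2=O(\ell^3c^{3\ell}/N)\to0 .
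$$

In a tree, a non-backtracking walk is determined by its ends. In a connected graph with one cycle, it is determined by its ends and its signed number of steps along the cycle. Its length fixes that number up to sign. On $\mathcal T$, applying this to the union of any three walks gives $(\mathcal A_m)_{ij}\le2$ for $m\le\ell$. Hence

$$
N\|\mathcal A_m\|_{\mathcal D}^2\le4\sum_i(1+d_i)^2\,\#\{\text{paths of length}\le m\text{ starting at }i\}.
$$

Given the weights and the presence of one such path, $d_i$ is stochastically at most $1+\operatorname{Bin}(N,\varphi_{\max}^2/N)$. It follows that $\mathbb E[\|\mathcal A_m\|_{\mathcal D}^2\mathbf 1_{\mathcal T}]\le Kc^m$ for $m\le\ell$.

For each fixed $m_0$, Lemma 3 and Fatou's lemma show that w.h.p. $\|\mathcal A_m\|_{\mathcal D}^2\le(K+1)c^m$ for all $m\le m_0$. By Markov's inequality, the probability that $\mathcal T$ holds and $\|\mathcal A_m\|_{\mathcal D}>\rho_1^m$ for some $m_0<m\le\ell$ is at most $K\sum_{m>m_0}(c/\rho_1^2)^m$. Letting $N\to\infty$ and then $m_0\to\infty$, we find that w.h.p.

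$$
\|\mathcal A_m\|_{\mathcal D}\le K_1\rho_1^m\qquad(0\le m\le\ell). \tag{9}
$$

*Separation of the Perron mode.* The matrix $R=\sigma z_1z_2^\top$ has one nonzero eigenvalue $\sigma'\ge\delta\sigma$. Put $K_2=2(1+2/\delta)$ and $\tau=K_2\Delta$. For large $N$, we have $\tau\le\sigma'/2$ and $\tau\le\rho_1^\ell$. On the circle $|z|=\tau$,

$$
\|(zI-R)^{-1}\|=\frac1\tau\Big\|I+\frac R{z-\sigma'}\Big\|\le\frac1{2\Delta}.
$$

Thus $\|(zI-R-sE)^{-1}\|\le1/\Delta$ for all $s\in[0,1]$. By continuity in $s$, the matrix $\mathcal B^\ell$ has exactly one eigenvalue outside the circle, counting multiplicity, and it must be $\lambda^\ell$.

Let $\Pi$ be the spectral projector of $\mathcal B^\ell$ for the inside of the circle. It commutes with $\mathcal B$, and $I-\Pi$ has rank one. Together with the Cauchy integral formula, this gives

$$
\mathcal B(I-\Pi)=\lambda(I-\Pi),\qquad \|\mathcal B^{k\ell}\Pi\|\le\tau^{k+1}/\Delta\le K_2\rho_1^{k\ell}\quad(k\ge0). \tag{10}
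$$

*All walks.* Let $S_{ej}=1$ if $e$ leaves $j$, and $T_{ie}=1$ if $e$ enters $i$, the other entries being zero. Then $\mathcal A_m=T\mathcal B^{m-1}S$ for $m\ge1$, and $\|S\|=\|T\|=\sqrt{d_{\max}}$. A binomial tail bound gives $d_{\max}\le\log N$ w.h.p. Set

$$
P=\lambda^{-1}T(I-\Pi)S.
$$

Since $\|I-\Pi\|_F=\|I-\Pi\|\le1+K_2$, the first bound in (8) holds. For $m\le\ell$, the second follows from (9), because $\lambda^\ell\|P\|_{\mathcal D}\le N^{\kappa-1/2+o(1)}$.

For $m>\ell$, write $m-1=k\ell+j$ with $0\le j<\ell$, so that

$$
\mathcal A_m-\lambda^mP=T\mathcal B^{k\ell}\Pi\,\mathcal B^jS .
$$

The entries of $\mathcal A_{j+1}$ are the block sums of a partition of the nonnegative matrix $\mathcal B^j$, so $\|\mathcal B^j\|_F\le\|\mathcal A_{j+1}\|_F$. By (9) and (10),

$$
\|\mathcal A_m-\lambda^mP\|_{\mathcal D}\le K_1K_2(1+\log N)^2\rho_1^m .
$$

This is at most $\rho^m$ for large $N$, since $(\rho/\rho_1)^\ell$ grows as a positive power of $N$. ∎

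## Appendix B. Proof of Theorem 2

*Lower bounds.* We have $\Gamma_{ij}\ge\gamma^{\operatorname{dist}(i,j)}$ for connected pairs. By Lemma 3, for every fixed $m_0$,

$$
J_*\ge\sum_{m\le m_0}\pi_m\gamma^{2m}-o(1)\quad\text{w.h.p.}
$$

The full series equals $J_\infty$ if $c\gamma^2<1$, and diverges otherwise. Fact 3 also gives $J_*\ge N^{1+\log_c\gamma^2-\varepsilon}$ w.h.p. With Lemma 1, this proves (b) and the last claim of (a). Part (c) follows from Proposition 1 and $d_{\max}\to\infty$.

*Stability.* Suppose now that $c\gamma^2<1$. Choose $\rho>\sqrt c$ and $\psi$ with $\gamma\rho<\psi<1$. Choose $n_0\ge2$ such that

$$
\gamma\rho\,(1+c/\rho)^{1/n}\le\psi\qquad(n\ge n_0). \tag{11}
$$

Fix $n\ge n_0$. By (6) and (7), the transition matrix over one period is $M^{n-1}(M-\gamma cI)$. By Lemma 2 and Fact 2, w.h.p. every eigenvalue of $M/\gamma$ either equals $\lambda$ or has modulus at most $\rho$. Eigenvalues of the second kind give multipliers of modulus at most $(\gamma\rho)^n(1+c/\rho)\le\psi^n$. Since $n$ is fixed and $\lambda\to c$, w.h.p. we also have

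$$
\gamma^n\lambda^{n-1}|\lambda-c|\le\psi^n . \tag{12}
$$

Hence (6) is exponentially stable, and so is the full network by (3).

*Uniform decay of the response.* Let $Y_m=\mathcal A_m$ for the line controller and $Y_m=U_m$ for the degree controller. In both cases (8) holds with $Y_m$ in place of $\mathcal A_m$. For $U_m$, sum (8), use $\rho>1$, and replace $P$ by $P/(1-\lambda^{-2})$. The omitted tail of the geometric series contributes $O(\|P\|_{\mathcal D})$.

For a polynomial $q(z)=\sum_mq_mz^m$, put $Y[q]=\sum_mq_mY_m$. Let $j$ be the number of multiples of $n$ in $\{t-k,\dots,t-1\}$, and let $q_{t,k}(z)=z^{k-j}(z-c)^j$. By Lemma 2,

$$
y(t)=\sum_{k=0}^t\gamma^k\,Y[q_{t,k}]\,\omega(t-k). \tag{13}
$$

Expanding $q_{t,k}$ and applying (8) gives

$$
\gamma^k\|Y[q_{t,k}]\|_{\mathcal D}\le K(\gamma\rho)^k(1+c/\rho)^j+\gamma^k|q_{t,k}(\lambda)|\,\|P\|_{\mathcal D}.
$$

Since $j\le k/n+1$, the first term is at most $K(1+c/\rho)\psi^k$ by (11). For the second, split the $k$ steps into full periods and fewer than $n$ remaining steps. By (12), $\gamma^k|q_{t,k}(\lambda)|\le K_n\psi^k$ for a constant $K_n$ depending on $n$. Since $\|P\|_{\mathcal D}\to0$, w.h.p.

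$$
\gamma^k\|Y[q_{t,k}]\|_{\mathcal D}\le K_3\psi^k\qquad\text{for all }t\ge k\ge0, \tag{14}
$$

where $K_3$ does not depend on $n$.

*Variance.* The terms of (13) are uncorrelated. For given $k$, the long-run fraction of times with $q_{t,k}\ne z^k$ is at most $k/n$. Thus, for any $k_0$,

$$
J\le\sum_{k\le k_0}\gamma^{2k}\frac{\|Y_k\|_F^2}N+K_3^2\sum_{k>k_0}\psi^{2k}+\frac{K_3^2}n\sum_{k\ge0}k\psi^{2k}.
$$

Choose $k_0$ and $n$ so that the last two terms add up to at most $\varepsilon/2$. By Lemma 3, the first sum converges in probability. For the line controller, its limit is at most $\sum_k\pi_k\gamma^{2k}=J_\infty$. For the degree controller, it is at most

$$
\sum_{k\ge0}\gamma^{2k}\sum_{0\le l\le k/2}\pi_{k-2l}=\frac{J_\infty}{1-\gamma^4}.
$$

*States and controls.* By (13) and (14), $\mathbb E|(I+\mathcal D)y(t)|^2\le KN$ for all $t$. For the line controller, let $p_i$ and $\bar\alpha_i$ be the sums of $\beta_e$ and $\alpha_e$ over the arcs into $i$. Then

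$$
p^+=\gamma(\mathcal Dy-\bar\alpha)-\theta_tp,\qquad (y-\bar\alpha)^+=\omega^+-\theta_t(y-\bar\alpha).
$$

Since $\theta_t\theta_{t+1}=0$, each of these recursions depends only on its last two inputs, and the same holds for $p$ in (4). For both controllers $r=\gamma(\mathcal Dy-p)-\theta_ty$, so $\mathbb E|r(t)|^2\le KN$. The same bound holds for $u$, because $g_iu_i=y_i^+-r_i-\omega_i^+$. Inequality (3) and Minkowski's inequality extend it to $x$, and Assumption 1 extends it to $v$. ∎

## Appendix C. Proof of Theorem 3

*Subgraph counts.* We adapt the rising-factorial argument of [23]. At any stage of the construction, let $D_i$ be $b$ plus the number of draws that have selected $i$. The $s$-th draw of node $t$ selects $i<t$ with probability $D_i/Z$, where $Z=2b(t-2)+s-1$.

Write $x^{(\nu)}=\Gamma(x+\nu)/\Gamma(x)$, where in this formula $\Gamma$ is Euler's function. Since $(x+1)^{(\nu)}=(1+\nu/x)\,x^{(\nu)}$, one draw multiplies $\prod_iD_i^{(\nu_i)}$ in conditional expectation by

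$$
1+\frac1Z\sum_{i<t}\nu_i, \tag{15}
$$

for any exponents $\nu_i>-1$.

Prescribe targets $i_r<t_r$ for $k$ distinct draws, made by nodes $t_1,\dots,t_k$. Let $\nu_i$ count the prescribed draws with target $i$ that are still to come. Consider $\prod_iD_i^{(\nu_i)}$ times the indicator that all prescriptions so far have been met. A free draw multiplies its expectation by (15). A prescribed draw multiplies it by $1/Z$, because $x(x+1)^{(\nu-1)}=x^{(\nu)}$. Its initial value is at most $(bk)^k$, and its final value is the indicator of success. Using $1+x\le e^x$, the probability of success is at most

$$
\prod_{r=1}^k\frac{k}{2(t_r-2)}\exp\Big(\sum_{t=\max(i_r+1,3)}^{t_r}\frac1{2(t-2)}\Big)
\le\prod_{r=1}^k\frac{3k}{2t_r}\sqrt{\frac{2e\,t_r}{i_r}}\le\prod_{r=1}^k\frac{4k}{\sqrt{i_rt_r}} .
$$

The final bound remains valid if the initial lines are included as draws of node 2, since their factors exceed one.

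Let $F$ be a loopless multigraph with $k$ lines. Once its nodes are labelled, each line must be one of the $b$ lines created by its younger end. The expected number of embeddings of $F$ is therefore at most

$$
(4bk)^k\prod_{v\in F}\ \sum_{i\le N}i^{-\deg(v)/2}. \tag{16}
$$

Each sum is at most $1+\log N$ if $\deg v\ge2$, and at most $2\sqrt N$ if $\deg v=1$.

*Proof of (a).* For $m\ge1$, $\|\mathcal A_m\|_F^2$ counts pairs of non-backtracking walks of length $m$ with the same start and the same end. Their union has at most $2m$ lines and $2m$ nodes, and only the two ends can have degree one.

Number the nodes and lines in order of first appearance. Each step follows an old line, a new line to an old node, or a new line to a new node. There are thus at most $4m$ choices per step, and at most $(4m)^{2m}$ patterns. By (16),

$$
\mathbb E\|\mathcal A_m\|_F^2\le4N\big(32\,b\,m^2(1+\log N)\big)^{2m}.
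$$

In this appendix, put $\ell=\lceil\log N\rceil$ and $\Lambda=32b(1+\log N)^3$. By Markov's inequality, the probability that $\|\mathcal A_m\|_F>\sqrt N(2\Lambda)^m$ for some $m\le\ell$ is at most

$$
\sum_{m=1}^{\ell}4^{1-m}(m/\ell)^{4m}=O(\ell^{-4}).
$$

Splitting a walk shows that $\mathcal A_{m+m'}\le\mathcal A_m\mathcal A_{m'}$ entrywise. Since $\sqrt N\le e^{\ell/2}$ and $2\sqrt e<4$, w.h.p.

$$
\|\mathcal A_m\|_F\le\sqrt N(4\Lambda)^m\qquad\text{for all }m\ge0 .
$$

Because $\|\mathcal B^m\|_F\le\|\mathcal A_{m+1}\|_F$, the spectral radius of $\mathcal B$ is at most $4\Lambda$. The gains are at most $1/(8\Lambda)$, so that of $\mathcal B_\gamma$ is at most $1/2$. Lemma 2 gives stability. For the line controller, $J\le\sum_m4^{-m}=4/3$. For the degree controller, this bound is multiplied by $(1-(4\Lambda)^{-2})^{-2}$, which leaves it below 2.

*Proof of (b) and (c).* Apply (15) with the single nonzero exponent $\nu_i=-1/2$. Log-convexity of Euler's function gives $x^{(-1/2)}\ge x^{-1/2}$, and $Z\le2bt$. Hence $\mathbb E\,d_i^{-1/2}\le K(i/N)^{1/4}$, and for every $\varsigma>0$,

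$$
\mathbb P\big(d_i\le\varsigma\sqrt{N/i}\big)\le K\sqrt\varsigma . \tag{17}
$$

Take $\varsigma=1/\log\log N$. For $i=1$ we obtain $d_1\ge\varsigma\sqrt N$ w.h.p., and Proposition 1 gives (c).

By Markov's inequality, w.h.p. the nodes for which the event in (17) occurs carry at most half of $\sum_{i\le N}1/i$. Then

$$
\sum_id_i^2\ge\tfrac12\varsigma^2N\log N .
$$

The number of non-backtracking walks of length two is $\sum_id_i(d_i-1)=\sum_id_i^2-O(N)$. Those whose ends are at distance less than two lie on a double line or a triangle. By (16), their expected number is $O((\log N)^3)$. For pairs at distance two, $\Gamma_{ij}^2=\gamma^4(\mathcal A_2)_{ij}^2\ge\gamma^4(\mathcal A_2)_{ij}$. Thus $J_*\ge\gamma^4(\log N)^{1-\varepsilon}$ w.h.p., and Lemma 1 gives (b). ∎
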